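# LOSS EFFICIENT LINEAR MODEL SELECTION UNDER EXCHANGEABLE ERRORS WITHOUT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Shao (1997) proved the asymptotic loss efficiency of a class of procedures containing the C$_p$, the AIC, generalized cross-validation (GCV) and delete-1 cross-validation (CV). For nested models his result assumes i.i.d. errors with eight moments. We show that the delete-1 CV needs no moments. Let the errors be exchangeable with sample variance $s_n^2$, let the models be nested and contain an intercept, and let the largest leverage $h_n$ tend to zero. If the second smallest loss is at least of order $r_ns_n^2/n$ with $r_n\to\infty$, then the relative excess loss of the delete-1 CV is $O_p(h_n+r_n^{-1/2}\log r_n)$, and neither term can be improved. Versions are given for independent heteroscedastic errors and for non-nested classes. The C$_p$, the AIC and the GCV share the efficiency if the leverages are balanced and the dimension is $o(n)$, but they can fail otherwise. For nested models, i.i.d. errors with finite variance and $h_n\to0$, we find a necessary and sufficient condition for the efficiency of the delete-1 CV.

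*Key words and phrases:* AIC, asymptotic loss efficiency, C$_p$, cross-validation, exchangeability, infinite variance, leverage, oracle inequality.

## 1. Introduction

Suppose that a vector $y_n=\mu_n+e_n$ of $n$ responses is observed together with a non-random $n\times p_n$ matrix $X_n$ of full column rank, where $\mu_n$ is unknown and non-random. A model $\alpha$ is a nonempty set of columns of $X_n$, and $\hat\mu_n(\alpha)$ is the least squares fit on these columns. From a class $\mathcal A_n$ of models we wish to choose one that nearly minimizes

$$L_n(\alpha)=\|\mu_n-\hat\mu_n(\alpha)\|^2/n. \tag{1.1}$$

In the following situations little can be assumed about $e_n$. The first two are adapted from Shao (1997).

**Example 1.** Polynomial approximation. Let $y_i=f(i/n)+e_i$ with $f$ continuous on $[0,1]$, and let $\mathcal A_n=\{\alpha_1,\ldots,\alpha_{p_n}\}$, where $\alpha_k$ fits a polynomial of degree less than $k$. For $f$ to be the mean response, the errors need a first moment and nothing more.

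**Example 2.** Comparison of groups. The observations fall into $p_n$ groups, possibly of unequal sizes, and we choose between a common mean and a separate mean for each group. If the errors have infinite variance, the usual justification of the C$_p$ is unavailable.

**Example 3.** Randomized experiments. Units with arbitrary fixed additive effects are allocated at random to the rows of $X_n$. The errors are then exchangeable, but they are dependent and their distribution changes with $n$.

Building on Shibata (1981) and Li (1987), Shao (1997, Theorem 1) studied the GIC$_2$, that is, the C$_p$ criterion with a consistent variance estimator. He proved its asymptotic loss efficiency for i.i.d. errors with $Ee_1^{4l}<\infty$ when

$$\sum_{\alpha\ \text{incorrect}}[nEL_n(\alpha)]^{-l}\to0 \tag{1.2}$$

and a similar condition holds for the correct models. He carried the result over to the C$_p$, the AIC and the GCV when $p_n/n\to0$, and to the delete-1 CV when the largest leverage tends to zero. These five procedures form his Class 1. For nested models he takes $l=2$, which means eight moments.

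Related work also relies on moments beyond the second. Kneip (1994) obtained oracle inequalities for ordered smoothers under exponential moments. Baraud (2000) obtained risk bounds for C$_p$-type penalties under finitely many moments. Zhang (2021) and Peng (2025) treat Mallows model averaging under four moments. The work closest to ours is Andrews (1991), who showed, with at least four moments, that the delete-1 CV remains efficient under heteroscedasticity while the C$_p$ and the GCV in general do not. Arlot (2008) showed that penalties depending only on the dimension can be suboptimal in heteroscedastic regression. We know of no earlier efficiency theorem for these procedures that covers arbitrary exchangeable errors.

Our aim is to obtain the conclusion of Shao's theorem with no moment condition and without independence. Section 2 contains the notation and a uniform expansion of the criteria. Section 3 gives a finite-sample inequality for the delete-1 CV, valid for exchangeable errors when the models contain an intercept and the leverages are small. The number of models does not enter it, only the number of nested families needed to cover them. Section 4 treats the other four procedures under a balance condition on the leverages, and shows that Class 1 splits when this condition fails. Section 5 shows that the bounds are sharp, and Section 6 contains the proofs.

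Our efficiency results for the delete-1 CV keep Shao's leverage condition. Those for the other procedures exchange his moment condition for the balance condition, so they do not contain every case of his Theorem 1. Penalty factors larger than 2 and the delete-$d$ CV are not considered.

## 2. Notation and Definitions

The class $\mathcal A_n$ has at least two models, one of which is the full model $\bar\alpha_n$. Model $\alpha$ has dimension $p_n(\alpha)$ and projection matrix $H_n(\alpha)$. The diagonal entries of $H_n(\alpha)$ are the leverages $h_i(\alpha)$, and $\tilde H_n(\alpha)$ is the diagonal matrix that they form. Put

$$h_n=\max_ih_i(\bar\alpha_n),\qquad S_n(\alpha)=\|y_n-\hat\mu_n(\alpha)\|^2,\qquad \Delta_n(\alpha)=\|\mu_n-H_n(\alpha)\mu_n\|^2/n,$$

and $R_n(\alpha)=EL_n(\alpha)$ when this is finite. The delete-1 CV minimizes

$$CV_n(\alpha)=\|[I-\tilde H_n(\alpha)]^{-1}[y_n-\hat\mu_n(\alpha)]\|^2/n .$$

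Ties may be broken in any measurable way.

Let $\alpha_n^L$ minimize $L_n$. A procedure that selects $\hat\alpha_n$ has *relative excess loss*

$$\mathcal E_n=1-L_n(\alpha_n^L)/L_n(\hat\alpha_n),$$

with $0/0=1$. It is *asymptotically loss efficient* if $\mathcal E_n\to_p0$, and *consistent* if $P\{\hat\alpha_n=\alpha_n^L\}\to1$. Let $L_n^{(2)}$ and $R_n^{(2)}$ be the second smallest loss and the second smallest risk, counting multiplicities. Note that $L_n(\hat\alpha_n)\ge L_n^{(2)}$ whenever $\hat\alpha_n\neq\alpha_n^L$.

A *chain* is a set of models totally ordered by inclusion, and $w_n$ is the least number of chains that cover $\mathcal A_n$. Thus $w_n=1$ for nested models, however many there are. For nonnegative random variables, $A_n=o_p(B_n)$ means that $P\{A_n>\epsilon B_n\}\to0$ for every $\epsilon>0$, and $O_p(B_n)$ is defined analogously.

We use either of two conditions on the errors, whose distribution may depend on $n$.

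**(E)** The errors are exchangeable, and the column space of every model contains the vector $\mathbf 1$ of ones. In this case set
$$l=1,\qquad z_n=e_n-\bar e\mathbf 1,\qquad s_n^2=\|z_n\|^2/(n-1),$$
where $\bar e$ is the average error.

**(I$_l$)** The errors are independent with mean zero and $E|e_i|^{2l}<\infty$, where $l\ge1$ is a real number. In this case set
$$z_n=e_n,\qquad s_n^2=\max_i(E|e_i|^{2l})^{1/l}.$$

Under (E) the scale $s_n^2$ is random and need not converge. Define

$$V_n(\alpha)=z_n'H_n(\alpha)z_n,\qquad D_n(\alpha)=\sum_ih_i(\alpha)z_i^2,\qquad U_n(\alpha)=n\Delta_n(\alpha)+V_n(\alpha).$$

Under (I$_l$), $U_n=nL_n$. Under (E), $U_n=nL_n-n\bar e^2$, and the residuals do not change when $e_n$ is replaced by $z_n$. In both cases $0\le U_n\le nL_n$, and $nL_n-U_n$ does not depend on $\alpha$.

Let $\Lambda(x)=\log(2x)$ if $l=1$ and $\Lambda(x)=1$ if $l>1$, and put

$$\omega(\epsilon)=\Lambda^2(1/\epsilon)/\epsilon .$$

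The letter $C$ denotes constants that depend only on $l$. All our efficiency results rest on the following expansion.

**Proposition 1.** *Assume* (E) *or* (I$_l$). *Let $\mathcal C\subset\mathcal A_n$ be a chain, $0<\epsilon\le1$ and $t>0$. Outside an event of probability at most $C[\omega(\epsilon)/t]^l$, every $\alpha\in\mathcal C$ satisfies*

$$|V_n(\alpha)-D_n(\alpha)|\le\epsilon U_n(\alpha)+ts_n^2, \tag{2.1}$$

$$\big|S_n(\alpha)+2D_n(\alpha)-\|z_n\|^2-U_n(\alpha)\big|\le\epsilon U_n(\alpha)+ts_n^2, \tag{2.2}$$

*and, provided that $Ch_n\le\epsilon$,*

$$\big|nCV_n(\alpha)-\|z_n\|^2-U_n(\alpha)\big|\le\epsilon U_n(\alpha)+ts_n^2. \tag{2.3}$$

## 3. The Delete-1 CV Method

By (2.2), an ideal penalty for $S_n(\alpha)$ is $2D_n(\alpha)$. The classical theory replaces $D_n(\alpha)$ by $\sigma^2p_n(\alpha)$, and this step requires a law of large numbers for the squared errors. The delete-1 CV avoids the step, since it follows $D_n(\alpha)$ itself. It is shown in Section 6 that, for any error vector and $h_n\le1/2$,

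$$|nCV_n(\alpha)-S_n(\alpha)-2D_n(\alpha)|\le Ch_n^{1/2}[U_n(\alpha)+D_n(\alpha)]. \tag{3.1}$$

What remains involves no square of a single error, and it can be controlled by exchangeability alone. In this section $\hat\alpha_n$ and $\mathcal E_n$ refer to the delete-1 CV.

**Theorem 1.** *Assume* (E) *or* (I$_l$).

(i) *For every $n$, $\mu_n$, $t>0$ and $\epsilon$ with $Ch_n\le\epsilon\le1$,*

$$P\Big\{(1-\epsilon)L_n(\hat\alpha_n)>L_n(\alpha_n^L)+\frac{ts_n^2}{n}\Big\}\le Cw_n\Big[\frac{\omega(\epsilon)}{t}\Big]^l. \tag{3.2}$$

(ii) *If $h_n\to0$ and*

$$w_n^{1/l}s_n^2=o_p(nL_n^{(2)}), \tag{3.3}$$

*then the delete-1 CV is asymptotically loss efficient.*

(iii) *If $h_n\to0$ and $w_n^{1/l}r_ns_n^2=O_p(nL_n^{(2)})$ for a non-random sequence $r_n\to\infty$, then*

$$\mathcal E_n=O_p\big(h_n+\Lambda(r_n)/\sqrt{r_n}\big). \tag{3.4}$$

**Remark 1.** Under (E) the constants are absolute. Hence (3.2) holds uniformly over all exchangeable error distributions, including those of Example 3. For nested models, (3.3) only asks that all models but one have a loss much larger than $s_n^2/n$.

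**Remark 2.** In the rejoinder to the discussion of his paper, Shao (1997) proposed comparing procedures by the rate at which $\mathcal E_n$ tends to zero. Result (3.4) gives this rate. Under (I$_l$) with any $l>1$ it is $h_n+r_n^{-1/2}$. Under (E) or (I$_1$) it has an extra logarithm, which Section 5 shows to be unavoidable for the delete-1 CV.

**Example 1.** (continued) Here (3.3) can be verified from a first moment.

**Corollary 1.** *In Example 1, suppose that $f$ is not a polynomial, $p_n\to\infty$ and $p_n^2/n\to0$. If the errors are i.i.d. from a fixed distribution with $E|e_1|<\infty$, then the delete-1 CV is asymptotically loss efficient.*

When variances exist, the conditions can be stated in terms of the risk.

**Theorem 2.** *Suppose that $h_n\to0$.*

(i) *Assume* (I$_l$), *$\sup_ns_n<\infty$ and $\sup_{n,i}E\exp(-e_i^2)<1$. Suppose that, after at most one model is removed, $\mathcal A_n$ can be divided into chains $\mathcal C_{n1},\mathcal C_{n2},\ldots$ with*

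$$\sum_j\Big[\min_{\alpha\in\mathcal C_{nj}}nR_n(\alpha)\Big]^{-l}\to0. \tag{3.5}$$

*Then the delete-1 CV is asymptotically loss efficient. It is consistent if, in addition, a model is removed for each $n$ and $nR_n$ is bounded at that model.*

(ii) *Suppose that $\mathcal A_n$ is a chain and that the errors are i.i.d. from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. Then the delete-1 CV is asymptotically loss efficient if and only if*

$$nR_n^{(2)}\to\infty. \tag{3.6}$$

**Remark 3.** Remove the smallest correct model, if there is one, and let each other model be a chain by itself. Then (1.2) and Shao's conditions on the correct models imply (3.5), with $l$ the larger of his two exponents. Part (i) therefore contains his sufficient conditions for the delete-1 CV, with $2l$ moments in place of $4l$.

**Remark 4.** In the discussion of Shao (1997), Stone asked whether (1.2) is necessary. For the delete-1 CV on nested models, part (ii) gives the exact condition. It makes no distinction between correct and incorrect models, and it needs no analogue of Shao's distributional condition (3.3).

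## 4. Other Selection Methods

The GIC$_2$ minimizes $S_n(\alpha)+2\hat\sigma_n^2p_n(\alpha)$, and the C$_p$ is the special case $\hat\sigma_n^2=S_n(\bar\alpha_n)/(n-p_n)$. The AIC and the GCV minimize, respectively,

$$S_n(\alpha)\Big[1+\frac{2p_n(\alpha)}{n-p_n(\alpha)}\Big]\qquad\text{and}\qquad\frac{S_n(\alpha)}{[1-p_n(\alpha)/n]^2}.$$

These penalties give the same weight to every squared error, whereas $D_n(\alpha)$ weights the errors by their leverages. The two agree if the leverages are balanced, in the sense that

$$\rho_n=\frac1n\sum_{i=1}^n\max_{\alpha\in\mathcal A_n}\frac{|nh_i(\alpha)-p_n(\alpha)|}{p_n(\alpha)+r_n}\to0, \tag{4.1}$$

where $r_n$ is as in the next theorem.

**Theorem 3.** (i) *Assume* (E). *Suppose that a non-random sequence $r_n$ satisfies $r_n/w_n\to\infty$, $r_ns_n^2=O_p(nL_n^{(2)})$ and* (4.1). *Then the GIC$_2$ is asymptotically loss efficient if $|\hat\sigma_n^2-s_n^2|=o_p(s_n^2)$. The C$_p$, the AIC and the GCV are asymptotically loss efficient if $p_n/n\to0$.*

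(ii) *Let $\mathcal A_n$ consist of the intercept-only model and a full model containing it, with $p_n\to\infty$ and $p_n/n\to0$. Each of the C$_p$, the AIC and the GCV is asymptotically loss efficient for all sequences of means and exchangeable errors with $p_ns_n^2=O_p(nL_n^{(2)})$ if and only if*

$$\frac1n\sum_{i=1}^n\Big|\frac{nh_i(\bar\alpha_n)}{p_n}-1\Big|\to0. \tag{4.2}$$

For i.i.d. errors from a fixed distribution with finite positive variance, the requirement on $\hat\sigma_n^2$ in (i) is ordinary consistency. The failure in (ii) can already occur for i.i.d. errors from a fixed distribution with mean zero.

**Example 2.** (continued) If the groups have equal sizes, then $\rho_n=0$. Suppose instead that $n=4m^2$, with $2m$ groups of size $m$ and $m$ groups of size $2m$. Then $p_n=3m$, and the leverages of the full model are $1/m$ and $1/(2m)$.

Let the errors be i.i.d. and symmetric, with $P\{|e_1|>x\}=x^{-\gamma}$ for $x\ge1$, where $1<\gamma<2$. Put $a_n=(n/2)^{2/\gamma}$. Choose the group means so that the common-mean model $\alpha_1$ has $n\Delta_n(\alpha_1)=a_n/m$.

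Divided by $a_n$, the sums of $e_i^2$ over the small groups and over the large groups converge in distribution to independent positive stable variables $Z_1$ and $Z_2$ of index $\gamma/2$. Their densities are positive on $(0,\infty)$. Both $n\bar e^2$ and $s_n^2$ are $O_p(a_n/n)$, which is $o_p(a_n/m)$. By (2.1) and (2.2), in units of $a_n/m$ we have jointly in distribution

$$nL_n(\alpha_1)\to1,\qquad nL_n(\bar\alpha_n)\to Z_1+\tfrac12Z_2,\qquad S_n(\alpha_1)-S_n(\bar\alpha_n)\to1+Z_1+\tfrac12Z_2 .$$

For both models $S_n(\alpha)/\|z_n\|^2\to_p1$. So under the C$_p$, the AIC and the GCV, the difference between the two penalties tends to $\frac32(Z_1+Z_2)$ in the same units. In the limit these methods select $\alpha_1$ when $Z_1/2+Z_2>1$. On the event $\{Z_1<0.1,\ 1.1<Z_2<1.2\}$ they do so with $\mathcal E_n>0.3$. Hence none of them is efficient. The delete-1 CV is efficient by Theorem 1(ii).

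In summary, under (E) Shao's Class 1 falls into two parts.

**Class 1a.** The delete-1 CV, which is efficient under (3.3) whenever $h_n\to0$.

**Class 1b.** The GIC$_2$, the C$_p$, the AIC and the GCV, which are efficient under the conditions of Theorem 3(i) but can fail in unbalanced designs.

## 5. Sharpness of the Bounds

We examine the two terms in (3.4) and the factor $w_n$ in (3.3). Throughout this section $\mathcal E_n$ refers to the delete-1 CV.

The term $h_n$ is settled by a calculation in Shao (1997, Section 4). In Example 2, take normal errors, groups of a fixed size $m$, and $\Delta_n(\alpha_1)\to\Delta$ with $\sigma^2/m<\Delta<\sigma^2/(m-1)$. The two values of $CV_n$ tend to $\sigma^2+\Delta$ and $m\sigma^2/(m-1)$, so $\mathcal E_n\to_p1-\sigma^2/(m\Delta)$. This limit can be arbitrarily close to $1/m=h_n$, while $r_n$ is of order $n/m$. Letting $m$ grow slowly shows that $h_n$ in (3.4) cannot be replaced by $o(h_n)$.

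For the other two questions, let the errors be i.i.d. with

$$P\{e_i=\sqrt n\}=P\{e_i=-\sqrt n\}=\frac1{2n},\qquad P\{e_i=0\}=1-\frac1n. \tag{5.1}$$

For models with an intercept both (E) and (I$_1$) hold, and $s_n^2=O_p(1)$ under either definition.

**Theorem 4.** *Under* (5.1), *each of the following occurs along a subsequence of $n$, for suitable means and suitable classes of models with an intercept.*

(i) *$\mathcal A_n$ is a chain, $nL_n(\alpha_n^L)\ge r_n\to\infty$, $h_n=o(r_n^{-1/2})$, and*

$$\liminf P\Big\{\mathcal E_n\ge\frac{\log r_n}{48\sqrt{r_n}}\Big\}>0 .$$

(ii) *$h_n\to0$, $nL_n^{(2)}\ge w_n\to\infty$, and the delete-1 CV is not asymptotically loss efficient.*

Thus, for $l=1$, the logarithm in (3.4) is necessary, and $o_p$ in (3.3) cannot be weakened to $O_p$.

## 6. Proofs

We drop the subscript $n$ when no confusion can arise, and write $b=(I-H)\mu$. Inequalities between symmetric matrices are in the positive semidefinite order. Along a chain, both $H$ and $\tilde H$ increase.

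Lemma 1 uses the dyadic chaining of Rademacher and Menshov (see Kashin and Saakyan (1989), and Móricz (1976) for higher moments). We stop the chaining at a depth that depends only on $\epsilon$, and absorb the remainder into the loss. Lemma 2 uses a standard decoupling device, in the spirit of de la Peña and Montgomery-Smith (1995).

**Lemma 1.** *Let $H_1\le\cdots\le H_K$ be orthogonal projection matrices with diagonal parts $\tilde H_k$. Let $0<\epsilon\le1$, and let $G_1\le\cdots\le G_K$ be non-random diagonal matrices with*

$$0\le G_k\le3\tilde H_k,\qquad G_k\le\epsilon I. \tag{6.1}$$

*For a fixed vector $v$, let $v_k=H_kv$ for all $k$, or $v_k=(I-H_k)v$ for all $k$. Let $\xi$ be a random vector with $E|a'\xi|^{2l}\le\kappa^l\|a\|^{2l}$ for all $a$, and put $N_k(\xi)=\xi'(H_k+\tilde H_k)\xi$. Then for $t>0$,*

$$P\big\{|\xi'(I+G_k)v_k|>5\epsilon[\|v_k\|^2+N_k(\xi)]+t\ \text{ for some }k\big\}\le C[\kappa\,\omega(\epsilon)/t]^l .$$

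**Proof.** Indices with $v_k=0$ can be ignored. Fix $M=2^m$, $m\in\mathbb Z$, such that $J=\{k:M/2<\|v_k\|^2\le M\}$ is nonempty. Let $k_0=\min J$ and $\tau_k=\|v_k-v_{k_0}\|^2$, so that $0\le\tau_k<M$ on $J$. For $j\le k$ in $J$, the vector $v_k-v_j=\pm(H_k-H_j)v$ lies in the range of $H_k$ and has squared norm $\tau_k-\tau_j$.

For $q\ge0$ and $k\in J$, let $\pi_q(k)$ be the least $j\in J$ with $\lfloor2^q\tau_j/M\rfloor=\lfloor2^q\tau_k/M\rfloor$. The map $\pi_q$ takes at most $2^q$ values, and

$$\pi_0(k)=k_0,\qquad\pi_q(k)\le k,\qquad\pi_{q-1}\circ\pi_q=\pi_{q-1},\qquad\|v_k-v_{\pi_q(k)}\|^2\le2^{-q}M .$$

Let $q_0$ be the least nonnegative integer with $2^{-q_0}\le\epsilon$, so that $2^{q_0}\le2/\epsilon$. We shall use the fact that the $L^{2l}$ norm of the maximum of $N$ nonnegative variables is at most $N^{1/(2l)}$ times the largest of their norms.

First consider $\xi'v_k$. Put $Y_1=\max_{k\in J}|\xi'v_{\pi_{2q_0}(k)}|$. By the Cauchy–Schwarz inequality,

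$$|\xi'v_k|\le Y_1+\|H_k\xi\|\,\epsilon\sqrt M\le Y_1+\epsilon\sqrt{MN_k(\xi)}. \tag{6.2}$$

For each $q\ge1$ there are at most $2^q$ differences $v_{\pi_q(k)}-v_{\pi_{q-1}(k)}$, each with squared norm at most $2^{1-q}M$. Telescoping gives

$$(EY_1^{2l})^{1/(2l)}\le\sqrt{\kappa M}\Big[1+\sum_{q=1}^{2q_0}2^{q/(2l)}2^{(1-q)/2}\Big]\le C\Lambda(1/\epsilon)\sqrt{\kappa M}.$$

Next consider $\xi'G_kv_k$. Put $\bar v=v_{\pi_{q_0}(k)}$, which takes at most $2/\epsilon$ values. By (6.1), $\|G_k\xi\|^2\le3\epsilon N_k(\xi)$. Therefore

$$|\xi'G_k(v_k-\bar v)|\le\epsilon\sqrt{3MN_k(\xi)}. \tag{6.3}$$

For each $\bar v$, the sequence $\bar v'G_j\bar v$ is nondecreasing in $j$ and lies in $[0,\epsilon M]$. Let $j\le k$ be the least index for which $\lfloor\bar v'G_j\bar v/(\epsilon^2M)\rfloor$ has the same value as at $k$. For a given $\bar v$ there are at most $2/\epsilon$ such indices. Since $0\le G_k-G_j\le G_k$,

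$$|\xi'(G_k-G_j)\bar v|\le(\xi'G_k\xi)^{1/2}[\bar v'(G_k-G_j)\bar v]^{1/2}\le\epsilon\sqrt{3MN_k(\xi)}. \tag{6.4}$$

At most $4/\epsilon^2$ vectors $G_j\bar v$ arise in this way, each with norm at most $\epsilon\sqrt M$. Hence the maximum $Y_2$ of $|\xi'G_j\bar v|$ over them has $L^{2l}$ norm at most $2\sqrt{\kappa M}$.

Adding (6.2)–(6.4) and using $M<2\|v_k\|^2$, we obtain

$$|\xi'(I+G_k)v_k|\le Y_1+Y_2+4\epsilon[\|v_k\|^2+N_k(\xi)],\qquad k\in J .$$

If the event in the lemma occurs at some $k\in J$, then $Y_1+Y_2>t+\epsilon M/2$. Put $x_M=\epsilon M/(2t)$. By Markov's inequality, the probability in the lemma is at most

$$\sum_M\Big[\frac{C\kappa M\Lambda^2(1/\epsilon)}{(t+\epsilon M/2)^2}\Big]^l=\Big[\frac{2C\kappa\,\omega(\epsilon)}{t}\Big]^l\sum_M\Big[\frac{x_M}{(1+x_M)^2}\Big]^l .$$

The last sum is at most $\sum_M\min(x_M,1/x_M)\le4$. ∎

**Lemma 2.** *Assume* (E) *or* (I$_l$). *Index the models of a chain in increasing order by $k$, let $G_k$ be as in Lemma 1, and put $d_k=b_k-(H_k-\tilde H_k)z$ and $A_k=(I+G_k)(H_k-\tilde H_k)$. Outside an event of probability at most $C[\omega(\epsilon)/t]^l$, for all $k$,*

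$$|z'A_kz|+|z'(I+G_k)d_k|\le C\epsilon(U_k+D_k)+ts^2 .$$

**Proof.** Under (E) we argue conditionally on the order statistics of $z$. Then $s$ is a constant and $z$ is a uniform permutation of fixed numbers with sum zero. Under either condition we may assume that $s>0$.

For $T\subset\{1,\ldots,n\}$, let $z_T$ be $z$ with the coordinates outside $T$ set to zero. We claim that there is a function $\kappa_T$ of $z_T$ such that

$$E\big(|a'z_{T^c}|^{2l}\mid z_T\big)\le\kappa_T^l\|a\|^{2l}\ \text{ for all }a,\qquad E\kappa_T^l\le Cs^{2l}. \tag{6.5}$$

Under (I$_l$), the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$E\Big|\sum a_ie_i\Big|^{2l}\le CE\Big(\sum a_i^2e_i^2\Big)^l\le Cs^{2l}\|a\|^{2l},$$

which proves the claim. Under (E), given $z_T$, the $m$ remaining values are uniformly permuted. Let $\bar x$ and $\hat v$ be their mean and sample variance, with $\hat v=0$ if $m=1$; the case $m=0$ is trivial. Their conditional second moment matrix is $\bar x^2\mathbf 1\mathbf 1'+\hat v(I-\mathbf 1\mathbf 1'/m)$, so we may take $\kappa_T=m\bar x^2+\hat v$. These values form a simple random sample from the coordinates of $z$. Hence $E\kappa_T\le(1-m/n)s^2+s^2\le2s^2$, and (6.5) follows.

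Since $z'(I+G_k)d_k=z'(I+G_k)b_k-z'A_kz$, it suffices to bound the two terms on the right. For the first, apply Lemma 1 with $\xi=z$ and $v=\mu$, using (6.5) with $T$ empty. Note that $\|b_k\|^2+N_k(z)=U_k+D_k$.

For the second, let $T$ be a uniformly distributed subset, independent of $z$. Put

$$f_k=z_{T^c}'A_kz_T=z_{T^c}'(I+G_k)H_kz_T,\qquad g_k=\|H_kz_T\|^2+N_k(z_{T^c}).$$

Write $E_T$ and $P_T$ for expectation and probability given $z$. As $A_k$ has zero diagonal,

$$E_Tf_k=z'A_kz/4,\qquad E_Tg_k=V_k/2+D_k\le U_k+D_k .$$

Given $z$, $f_k$ is a polynomial of degree at most two in independent random signs. Any such polynomial satisfies $E_Tf_k^4\le81(E_Tf_k^2)^2$ (Bonami (1970)). The Paley–Zygmund inequality then yields

$$P_T\{|f_k|\ge|z'A_kz|/8\}\ge P_T\{f_k^2\ge E_Tf_k^2/4\}\ge1/144 .$$

By Markov's inequality, $P_T\{g_k>288(U_k+D_k)\}\le1/288$.

Suppose now that $z$ satisfies $|z'A_kz|>8[1440\epsilon(U_k+D_k)+ts^2]$ for some $k$. For that $k$, the last two bounds show that $|f_k|>5\epsilon g_k+ts^2$ with $P_T$-probability at least $1/288$. The probability of such a $z$ is therefore at most

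$$288\,P\{|f_k|>5\epsilon g_k+ts^2\ \text{ for some }k\}.$$

Conditionally on $T$ and $z_T$, apply Lemma 1 with $\xi=z_{T^c}$ and $v_k=H_kz_T$. By (6.5), the last display is at most $C[\omega(\epsilon)/t]^l$. Replacing $t$ by a constant multiple completes the proof. ∎

**Proof of Proposition 1.** Let $d=b-(H-\tilde H)z$. Then

$$y-\hat\mu=b+(I-H)z=d+(I-\tilde H)z,\qquad U=\|b-Hz\|^2=\|d-\tilde Hz\|^2 .$$

With $W=(I-\tilde H)^{-1}$, expanding the squares gives

$$S+2D-\|z\|^2-U=2z'd, \tag{6.6}$$

$$nCV-\|z\|^2-U=2z'(W+\tilde H)d+(\|Wd\|^2-\|d\|^2)-\|\tilde Hz\|^2 . \tag{6.7}$$

We have $\|\tilde Hz\|^2\le h_nD$ and $\|d\|^2\le2U+2h_nD$. So for $h_n\le1/2$ the last two terms in (6.7) are at most $Ch_n(U+D)$ in absolute value.

Let $0<\delta\le1$ and $t'>0$. Apply Lemma 2 with $(\delta,t')$ and $G_k=0$. If $3h_n\le\delta$, apply it also with $G_k=W_k-I+\tilde H_k$, which increases with $k$ and satisfies (6.1). Outside an event of probability at most $C[\omega(\delta)/t']^l$, the left sides of (2.1), (2.2) and, when $3h_n\le\delta$, (2.3) are at most

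$$C\delta(U+D)+Ct's^2 .$$

For $C\delta\le1/2$, the bound on $|V-D|$ and $V\le U$ imply $D\le3U+Ct's^2$. The common bound is then at most $C(\delta U+t's^2)$. Take $\delta=\epsilon/C$ and $t'=t/C$ with $C$ large enough, and note that $\omega(\epsilon/C)/\omega(\epsilon)$ is bounded on $(0,1]$. ∎

We shall use the following consequence of (2.1):

$$D_n(\alpha)\le2U_n(\alpha)+ts_n^2. \tag{6.8}$$

**Proof of (3.1).** Let $\hat e=y-\hat\mu$ and $\hat D=\sum h_i\hat e_i^2$. The difference

$$nCV-S=\sum_i\hat e_i^2\,\frac{h_i(2-h_i)}{(1-h_i)^2}$$

lies between $2\hat D$ and $2\hat D/(1-h_n)^2$. Since $\|\hat e-z\|^2=U$, the triangle inequality gives $|\hat D^{1/2}-D^{1/2}|\le(h_nU)^{1/2}$. These two facts imply (3.1). ∎

**Proof of Theorem 1.** Apply (2.3) with $\epsilon/2$ and $t/2$ to each of the $w_n$ chains. Since $CV(\hat\alpha)\le CV(\alpha^L)$, outside the union of the exceptional events we have

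$$nL(\hat\alpha)-nL(\alpha^L)=U(\hat\alpha)-U(\alpha^L)\le\tfrac\epsilon2[U(\hat\alpha)+U(\alpha^L)]+ts^2\le\epsilon nL(\hat\alpha)+ts^2 .$$

This proves (i). Outside the same event, either $\mathcal E_n=0$ or

$$\mathcal E_n\le\epsilon+ts^2/(nL^{(2)}).$$

For (ii), fix $\epsilon$ and take $t=Aw_n^{1/l}$ with $A$ large.

For (iii), take $\epsilon=Ch_n+\Lambda(r_n)/\sqrt{r_n}$. For large $n$ we have $\epsilon\le1$ and $\omega(\epsilon)\le\Lambda(r_n)\sqrt{r_n}$. With $t=Aw_n^{1/l}\Lambda(r_n)\sqrt{r_n}$, the exceptional probability is at most $CA^{-l}$, and $ts^2/(nL^{(2)})=O_p(\Lambda(r_n)/\sqrt{r_n})$. ∎

**Proof of Corollary 1.** Condition (E) holds and $w_n=1$. Write $t_i=i/n$. Then

$$nh_i(\alpha_k)=\sup_g\frac{g(t_i)^2}{n^{-1}\sum_jg(t_j)^2},$$

where $g$ ranges over the nonzero polynomials of degree less than $k$. For such $g$, the Legendre expansion gives $\sup g^2\le k^2\int_0^1g^2$. Markov's inequality in $L^2$ states that $\int_0^1(g')^2\le Ck^4\int_0^1g^2$ (Hille, Szegö and Tamarkin (1937)). Consequently

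$$\Big|n^{-1}\sum_jg(t_j)^2-\int_0^1g^2\Big|\le n^{-1}\int_0^1|(g^2)'|\le Ck^2n^{-1}\int_0^1g^2 .$$

Hence $h_n\le2p_n^2/n$ for large $n$, and $h_n\to0$.

Fix an integer $m$ and take $g(t)=[1-(t-t_i)^2]^m$. Since $g(t)^2\le\exp[-2m(t-t_i)^2]$,

$$n^{-1}\sum_jg(t_j)^2\le n^{-1}+\sqrt{\pi/(2m)}.$$

So for large $n$ we have $nh_i(\alpha_k)\ge\sqrt m/2$ for all $i$ and all $k>2m$, and therefore $D(\alpha_k)\ge\sqrt m\,s^2/4$. Use (6.8) with $\epsilon=1$ and $t=\sqrt m/8$. Outside an event of probability at most $C/\sqrt m$,

$$\min_{k>2m}nL(\alpha_k)\ge\sqrt m\,s^2/16 .$$

For $k\le2m$ we have $L(\alpha_k)\ge\Delta_n(\alpha_{2m})$, which has a positive limit because $f$ is not a polynomial. On the other hand, $E|e_1|<\infty$ implies

$$\frac{s^2}{n}\le\frac{\max_i|e_i|}{n-1}\cdot\frac1n\sum_i|e_i|\to_p0 .$$

As $m$ is arbitrary, $s^2=o_p(nL(\alpha^L))$, and Theorem 1(ii) applies. ∎

**Proof of Theorem 2.** (i) Let $r_j$ be the minimum of $nR_n$ over $\mathcal C_{nj}$, and let $r_*=\min_jr_j$, which tends to infinity. Put $\bar s=\sup_ns_n$, and define $a>0$ by $\exp(-2a)=\sup_{n,i}E\exp(-e_i^2)$. Since $0\le h_i\le1$, Jensen's inequality gives $E\exp[-D(\alpha)]\le\exp[-2ap(\alpha)]$. Hence

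$$P\{D(\alpha)\le ap(\alpha)\}\le\exp[-ap(\alpha)]. \tag{6.9}$$

Every $\alpha\in\mathcal C_{nj}$ satisfies $n\Delta(\alpha)\ge r_j/2$ or $\bar s^2p(\alpha)\ge r_j/2$. Apply (6.9) to the smallest model of the second kind in each chain, and recall that $D$ increases along a chain. By (3.5), $\sum_j\exp[-ar_j/(2\bar s^2)]\to0$. So there is a constant $c>0$ such that, with probability tending to one, $U+D\ge cr_j$ on $\mathcal C_{nj}$ for all $j$.

Fix a small $\epsilon>0$. Apply Proposition 1 to $\mathcal C_{nj}$ with $t=\epsilon r_j$, and to the removed model with $t=\epsilon r_*$. By (3.5), the total exceptional probability tends to zero. If $\epsilon\bar s^2\le c/2$, then (6.8) gives

$$U(\alpha)\ge cr_j/6,\qquad\alpha\in\mathcal C_{nj}. \tag{6.10}$$

Suppose that $\hat\alpha\ne\alpha^L$. At least one of these two models was not removed, so $U(\hat\alpha)\ge cr_*/6$. At each of the two models, the right side of (2.3) is then at most $\epsilon(1+6\bar s^2/c)U(\hat\alpha)$. Therefore $\mathcal E_n\le2\epsilon(1+6\bar s^2/c)$, which proves efficiency.

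If $nR_n$ is bounded at the removed model, then its value of $U$ is $O_p(1)$. By (6.10) it equals $\alpha^L$ with probability tending to one, and efficiency then forces consistency.

(ii) Sufficiency follows from (i) with $l=1$, after the model with the smallest risk is removed.

For necessity, take $\sigma=1$ and suppose that $nR_n^{(2)}\le K$ along a subsequence. Then there are consecutive models $\alpha_1\subset\alpha_2$ in the chain with $n\Delta(\alpha_1)\le K$ and $p(\alpha_2)\le K$. Passing to a further subsequence, we may assume that their dimensions $p_1<p_2$ are constant.

Every unit vector in the column space of $\alpha_2$ has entries bounded by $h_n^{1/2}$. By Lindeberg's theorem, $V(\alpha_1)$ and $V(\alpha_2)-V(\alpha_1)$ converge to independent chi-square variables. By the weak law for weighted sums, $D(\alpha_2)\to_pp_2$. Thus the event

$$\{V(\alpha_1)\le K,\ \ V(\alpha_2)-V(\alpha_1)>9K\}$$

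has a positive limiting probability. On this event, every $\alpha\subset\alpha_1$ in the chain satisfies

$$nCV(\alpha)\ge S(\alpha_1)=S(\alpha_2)+\|[H(\alpha_2)-H(\alpha_1)]y\|^2\ge S(\alpha_2)+(3\sqrt K-\sqrt K)^2 .$$

By (3.1), $nCV(\alpha_2)\le S(\alpha_2)+2K+o_p(1)$. So with probability bounded away from zero, $\hat\alpha$ contains $\alpha_2$ and $nL(\hat\alpha)>9K$, while $nL(\alpha_1)\le2K$. Efficiency therefore fails. ∎

**Proof of Theorem 3.** (i) Put $\eta(\alpha)=U(\alpha)+r_ns^2$. All order symbols below are uniform in $\alpha$. Apply Proposition 1 to each chain with $t=\epsilon r_n$. Since $r_n/w_n\to\infty$ and $\epsilon$ is arbitrary, (2.2) and (6.8) give

$$S+2D=\|z\|^2+U+o_p(\eta),\qquad D=O_p(\eta). \tag{6.11}$$

Let $\rho_{ni}$ be the $i$th maximum in (4.1). Then

$$\big|D(\alpha)-p(\alpha)\|z\|^2/n\big|\le[p(\alpha)+r_n]\,n^{-1}\sum_i\rho_{ni}z_i^2 .$$

Given the order statistics of $z$, the mean of $n^{-1}\sum_i\rho_{ni}z_i^2$ is at most $\rho_ns^2$. Hence $D=s^2p+o_p(s^2p+s^2r_n)$. With (6.11), this shows that $s^2p=O_p(\eta)$ and

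$$S+2s^2p=\|z\|^2+U+o_p(\eta). \tag{6.12}$$

We next show that each criterion equals $S+2s^2p+o_p(\eta)$. This is immediate for the GIC$_2$. Suppose that $p_n/n\to0$. Since $|S^{1/2}-\|z\||\le U^{1/2}$,

$$\frac pn\big|S-\|z\|^2\big|\le2\Big(\frac{p_n}{n}\Big)^{1/2}(s^2p\,U)^{1/2}+\frac{p_n}{n}U=o_p(\eta). \tag{6.13}$$

The AIC and the GCV have the form $S+2[1+o(1)]pS/n$, so (6.13) settles both.

For the C$_p$, let $H^+$ be the projection on the span of $\mu$ and the columns of $X_n$. Then

$$\|z\|^2-z'H^+z\le S(\bar\alpha)\le S(\alpha).$$

The conditional mean of $z'H^+z$ given the order statistics is at most $(p_n+1)s^2$. Together with (6.13), this gives $p(\alpha)S(\bar\alpha)/(n-p_n)=s^2p(\alpha)+o_p(\eta)$.

By (6.12), each method satisfies $nL(\hat\alpha)-nL(\alpha^L)=o_p(\eta(\hat\alpha))$. On $\{\hat\alpha\ne\alpha^L\}$ we have $\eta(\hat\alpha)=O_p(nL(\hat\alpha))$. Efficiency follows.

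(ii) Sufficiency is (i) with $r_n=p_n$. For necessity, let $I_n$ be uniform on $\{1,\ldots,n\}$ and put $Z=nh_{I_n}(\bar\alpha)/p_n$, so that $EZ=1$. If (4.2) fails, there is a $\delta\in(0,1)$ such that $E(1-Z)_+\ge2\delta$ along a subsequence. On that subsequence $P\{Z\le1-\delta\}\ge\delta$.

Let $e_i=\sqrt n\,1\{i=I_n\}-n^{-1/2}$. These errors are exchangeable, with $\bar e=0$ and $s^2=1$. Choose $\mu$ in the column space of $X_n$, orthogonal to $\mathbf 1$, with $\|\mu\|^2=(1-\delta/2)p_n$. If $\alpha_1$ denotes the intercept-only model, then

$$nL(\alpha_1)=(1-\delta/2)p_n,\qquad nL(\bar\alpha)=p_nZ-1 .$$

In particular $p_ns^2=O_p(nL^{(2)})$. Since $E(e'\mu)^2=\|\mu\|^2$,

$$S(\alpha_1)-S(\bar\alpha)=\|\mu+H(\bar\alpha)e\|^2=p_n[1-\delta/2+Z+o_p(1)].$$

For both models $S/n\to_p1$. So under each of the three methods, the two penalties differ by $2p_n[1+o_p(1)]$. On $\{Z\le1-\delta\}$, apart from an event whose probability tends to zero, $\alpha_1$ is selected and $\mathcal E_n\ge\delta/2$. ∎

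**Proof of Theorem 4.** We use the notation of (I$_1$), so that $z=e$.

(i) The construction adapts Menshov's example of an orthonormal system with large partial sums (see Kashin and Saakyan (1989)). For even $N$, let

$$Q_{xj}=\frac1{N\sin[\pi(x-j+1/2)/N]},\qquad1\le x,j\le N .$$

This matrix is orthogonal. To see this, let $f_a\in\mathbb C^N$ have entries $N^{-1/2}\exp(2\pi\mathrm iqa/N)$, where $q$ runs from $-(N-1)/2$ to $(N-1)/2$ in unit steps. Both $\{f_j\}$ and $\{f_{x+1/2}\}$ are orthonormal bases, and their inner products are $(-1)^{x-j}Q_{xj}$.

Index the observations by pairs $(x,\zeta)$. Here $1\le x\le N$, and $\zeta$ is a collection of signs $\zeta_0$ and $\zeta_{jq}$, $1\le j\le N$, $1\le q\le N-1$. Thus $n=N2^{1+N(N-1)}$. Define the regressors

$$\phi_j=\sqrt N\,\zeta_0Q_{xj},\qquad\psi_{jq}=\zeta_{jq}\Big(\frac{N-\phi_j^2}{N-1}\Big)^{1/2}.$$

Together with $\mathbf 1$ they are orthogonal, and each has squared norm $n$. For $0\le k\le N$, let model $k$ contain $\mathbf 1$ and all $\phi_j$ and $\psi_{jq}$ with $j\le k$. Since $\phi_j^2+\sum_q\psi_{jq}^2=N$, every leverage of model $k$ equals $(1+kN)/n$.

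Let $\beta=\frac12\log N$ and $\theta=(N+\beta)^{1/2}$. Put

$$\mu=v+\theta n^{-1/2}\sum_{j=1}^N\phi_j,$$

where $v$ is orthogonal to all the regressors and $\|v\|^2=N^2$. Every model has $nL\ge r_n:=N^2$, and $h_n=(1+N^2)/n=o(N^{-4})$.

Consider the event that exactly one error is nonzero, that it equals $+\sqrt n$, and that it occurs at a point with $x\le N/2$ and $\zeta_0=1$. Its probability is $\frac18(1-1/n)^{n-1}\ge\frac18\exp(-1)$. On this event $V_k=D_k=1+kN$ and

$$U_k=2N^2+1+(N-k)\beta .$$

By (3.1) and (6.6), uniformly in $k$,

$$nCV_k=\|e\|^2+2e'v+U_k+2\theta\sqrt N\sum_{j>k}Q_{xj}+o(1).$$

For $j>x$ we have $-Q_{xj}\ge1/[\pi(j-x)]$. Hence, for $k\ge3N/4$ and large $N$,

$$nCV_k-nCV_x\ge-\frac N2\log N+\frac{2N}{\pi}\log\frac N4-o(1)>0 .$$

The selected index is therefore less than $3N/4$, while the best index is $N$. For large $N$ all $U_k$ are at most $3N^2$, so

$$\mathcal E_n\ge\frac{N\beta/4}{3N^2}=\frac{\log r_n}{48\sqrt{r_n}} .$$

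(ii) Let $n=wm$, where $w\to\infty$, $m\to\infty$ and $m$ is even. Divide the observations into $w$ blocks of size $m$. Let $u_j$ be supported on block $j$, with half of its entries there equal to $m^{-1/2}$ and half equal to $-m^{-1/2}$. The full model contains $\mathbf 1,u_1,\ldots,u_w$, and $\alpha_j$ is obtained from it by dropping $u_j$. Let $\mathcal A_n=\{\alpha_1,\ldots,\alpha_w,\bar\alpha\}$ and $\mu=2\sqrt w\sum_ju_j$. Then $w_n=w$, $h_n=(1+w)/n\to0$ and $nL^{(2)}\ge4w$.

With probability at least $\frac12\exp(-1)$, exactly one error is nonzero and $u_J'e=-\sqrt w$ for the block $J$ that contains it. On this event, $S(\alpha)+2D(\alpha)-S(\bar\alpha)$ equals $w+2$ at $\alpha_J$, $2w+2$ at $\bar\alpha$, and $6w+2$ at every other model. By (3.1), the delete-1 CV selects $\alpha_J$ for large $n$. But $nL(\alpha_J)=4w+1$, whereas $nL(\bar\alpha)=w+1$. ∎
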